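# A DIMENSION THRESHOLD FOR NONLINEAR SYSTEMS WITH A NEARLY CONSTANT NORMAL MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for the Gauss-Newton method restrict both the normal matrix $N=f'^Tf'$ and the variation of the Jacobian. We ask what can be done with bounds on $N$ alone. We consider $n$ equations in $n$ unknowns, with $e^{-\epsilon}I\le N(x)\le e^{\epsilon}I$ on the whole space and no prescribed modulus of continuity for $f'$.

For large $n$ the cost of this problem jumps when $\epsilon$ is of order $1/\ln n$. Put $\epsilon=a/\ln n$, with $a$ fixed. If $a<\pi$, a relaxed Gauss-Newton iteration whose Jacobian is taken at a random point converges in mean square, with ratio at most $\sin(a/2)+o(1)$. A bounded number of evaluations then halves the residual with probability $0.9$. If $a>4\pi$, every method, randomized or not, needs at least $n^{1-4\pi/a-o(1)}$ evaluations in the worst case to do the same, even if each evaluation returns all derivatives. The range $\pi\le a\le4\pi$ is left open.

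If also $\|N'\|\le K_2$, the ordinary iteration converges provided that $\epsilon\ln(K_2\|f(x_0)\|)$ is below a constant less than $\pi/3$, and $\epsilon$ is small enough for that constant. Examples show that $\pi/3$, and the one-step estimate for the random iteration, cannot be improved.

## 1. Introduction.

When a nonlinear model is fitted by least squares, each Gauss-Newton step requires the solution of a linear system with the normal matrix $N(x)=f'(x)^Tf'(x)$, where $f:E^n\to E^m$ is the residual. Pereyra [13] studied the iterations

$$x_{\nu+1}=x_\nu-T_\nu^{-1}f'(x_\nu)^Tf(x_\nu).\tag{1.1}$$

These include the Gauss-Newton method, $T_\nu=N(x_\nu)$, and a simplified method, $T_\nu=N(x_0)$, which freezes the normal matrix but not the Jacobian. His hypotheses are a bound for $N(x_0)^{-1}$, a bound $K_2$ for $N'$, and bounds for the second derivatives of $f$ contracted with the residual.

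The simplified method suggests a question. *If we know only that the normal matrix is nearly constant, is the problem easy?* Such knowledge limits how $f$ stretches, but places no direct restriction on how it rotates.

For $m>n$ the information is too weak. A plane curve of unit speed has $N\equiv1$, and it may follow a circle about the origin, where (1.1) does not move, for as long as we please before it reaches the origin. We therefore take $m=n\ge2$. All norms are Euclidean. We say that a $C^1$ map $f:E^n\to E^n$ has *strain at most* $\epsilon$ if

$$e^{-\epsilon}I\le N(x)\le e^{\epsilon}I\qquad(x\in E^n).\tag{1.2}$$

Any other positive definite reference matrix is reduced to $I$ by a linear change of the unknowns. By Hadamard's theorem such an $f$ is a diffeomorphism. It has one zero $x^*$, and

$$e^{-\epsilon}\|x-y\|^2\le\|f(x)-f(y)\|^2\le e^{\epsilon}\|x-y\|^2.\tag{1.3}$$

Strain bounds add under composition and are preserved by inversion.

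The answer depends on $a=\epsilon\ln n$. Following Bartle [1], we allow the Jacobian to be taken at a point other than the iterate:

$$x_{\nu+1}=x_\nu-\lambda T_\nu^{-1}f'(z_\nu)^Tf(x_\nu),\qquad z_\nu=x_\nu+\frac{\|f(x_\nu)\|}{\sqrt n}\,g_\nu.\tag{1.4}$$

Here the $g_\nu$ are independent standard normal vectors. For fixed $a<\pi$ and large $n$, this iteration with $\lambda=\cos(a/2)$ converges at a rate independent of the dimension (Theorem 3.1). For fixed $a>4\pi$, no method has a cost bounded by $n^\beta$ with $\beta<1-4\pi/a$ (Theorem 5.1). In both cases the condition number of every Jacobian tends to $1$ as $n\to\infty$. The results are asymptotic, and they count exact evaluations.

The known complexity bounds for nondegenerate systems involve a Lipschitz constant for $f'$. Nesterov [12] gave an upper bound linear in that constant. Yudin and Gasnikov [14] proved a matching lower bound for methods of Gauss-Newton type, using one equation in many unknowns. Neither result covers square systems under (1.2) alone. For orthogonal linear systems, Dereziński, Epperly and Meyer [3] showed that order $n$ products with the matrix are needed when its transpose is unavailable. Those systems, however, are solved by one evaluation of the Jacobian.

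Maps satisfying (1.2) were studied by John [7]. Kalton [9] proved that on the unit ball they lie within $C\epsilon(1+\ln n)$ of an isometry, and an example of Matoušková [10] shows that the logarithm is needed. This suggests the scale $1/\ln n$, but distance from the isometries does not by itself make an equation hard to solve. We also use two familiar devices: Gaussian smoothing [4], and chains that disclose one coordinate per evaluation [2]. The main new ingredient is Lemma 4.2. It gives a random map, of strain only about $2\pi/\ln n$, which almost annihilates one coordinate of any prescribed point.

Section 2 estimates the rotation of chords, and Section 3 contains the convergence theorems. Section 4 constructs two auxiliary maps, which are combined in Section 5. Three test cases are given in Section 6.

## 2. The rotation of chords.

In Sections 2 and 3, $f$ has strain at most $\epsilon\in(0,1]$. The letter $C$ and the symbol $O$ refer to absolute constants. The first lemma is a standard consequence of polarization.

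**Lemma 2.1.** *If $f(0)=0$, $\|x_j\|\le R$ and $\sum c_jx_j=0$, then $\|\sum c_jf(x_j)\|\le C\epsilon R\sum|c_j|$.*

**Proof:** By (1.3),

$$\langle f(x),f(y)\rangle=\langle x,y\rangle+O\big(\epsilon(\|x\|^2+\|y\|^2)\big).\tag{2.1}$$

Choose $y$ so that $f(y)$ has length $R$ and the direction of $\sum c_jf(x_j)$. Put $x=x_j$ in (2.1), multiply by $c_j$, and add. ∎

The next estimate goes back to John [7], apart from the value of its leading constant. The sharp constant in the plane is due to Gutlyanskii and Martio [6]. Our proof averages over two families of oblique chords, as in Michell's spiral frames [11].

**Lemma 2.2.** *Let $\|v\|=1$ and $0<r\le R$. The angle between $f(x+rv)-f(x)$ and $f(x+Rv)-f(x)$ is at most*

$$(1+C\epsilon^{1/4})\,\epsilon\ln(R/r)+C\epsilon.$$

**Proof:** We may assume that $\epsilon$ is small, $x=0$ and $f(0)=0$. Suppose first that $r=1$ and $R=e^\Lambda$, with $\Lambda\le\epsilon^{-1/4}$. We claim that $D=f(Rv)/R-f(v)$ satisfies

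$$\|D\|\le\epsilon\Lambda+C\epsilon.\tag{2.2}$$

For $\Lambda\le1$ this follows from Lemma 2.1, so let $\Lambda>1$ and $D\ne0$.

Put $y=f^{-1}(D/\|D\|)$ and take a plane $\Pi$ through $0$, $v$ and $y$. Let $i$ denote rotation by a right angle in $\Pi$. Let $A_s:\Pi\to E^n$ be the linear map that agrees with $f$ at $sv$ and $s\,iv$. For $1\le s\le R$, formula (2.1) and Lemma 2.1 give

$$A_s^TA_s=I+O(\epsilon),\qquad f(x)=A_sx+O(\epsilon s)\quad(x\in\Pi,\ \|x\|\le3s).$$

Repeated use of the second relation gives $A_s-A_1=O(\epsilon\Lambda)$. Hence $M_s=A_1^T(A_s-A_1)$ is almost skew:

$$M_s+M_s^T=A_s^TA_s-A_1^TA_1-(A_s-A_1)^T(A_s-A_1)=O(\epsilon).$$

Put $u(x)=A_1^T(f(x)-A_1x)$, and let $\omega(s)$ be the mean of $\langle u(x),ix\rangle/s^2$ over the circle $\|x\|=s$ of $\Pi$. On that circle $u(x)=M_sx+O(\epsilon s)$, so $M_s=\omega(s)\,i+O(\epsilon)$. It follows that $\omega(1)=O(\epsilon)$ and

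$$\|D\|=\langle D,f(y)\rangle=\langle M_Rv,y\rangle+O(\epsilon)\le|\omega(R)|+C\epsilon.\tag{2.3}$$

Choose $\tau\in[\tfrac12\epsilon^{1/8},\epsilon^{1/8}]$ so that $\Lambda/\tau$ is an integer. Let $\|x\|=s\ge1$, $s'=e^\tau s\le R$ and $x^\pm=e^{\tau\pm i\tau}x$. Then

$$\|f(x^\pm)-f(x)\|^2=\|A_1(x^\pm-x)\|^2+2\langle u(x^\pm)-u(x),\,x^\pm-x\rangle+O(\epsilon^2\Lambda^2s^2).$$

Average over the circle and subtract the formulas for the two signs. The first terms on the right cancel, and the second terms leave $4ss'\sin\tau\,(\omega(s')-\omega(s))$. Both chords have squared length $2ss'(\cosh\tau-\cos\tau)$. By (1.3), the left sides therefore differ by at most $4ss'\sinh\epsilon\,(\cosh\tau-\cos\tau)$. Thus

$$|\omega(s')-\omega(s)|\le\epsilon\tau+C(\epsilon\tau^3+\epsilon^2\Lambda^2/\tau).$$

Adding $\Lambda/\tau$ of these inequalities, we find

$$|\omega(R)-\omega(1)|\le\epsilon\Lambda+C(\epsilon\Lambda\tau^2+\epsilon^2\Lambda^3/\tau^2)\le\epsilon\Lambda+C\epsilon.$$

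Together with (2.3) this proves (2.2).

The vectors $f(Rv)/R$ and $f(v)$ have length $1+O(\epsilon)$, and $\|D\|=O(\epsilon^{3/4})$. Hence their angle is also at most $\epsilon\Lambda+C\epsilon$. In the general case, divide $[\ln r,\ln R]$ into at most $1+\epsilon^{1/4}\ln(R/r)$ intervals of length at most $\epsilon^{-1/4}$. Rescale on each interval and add the angles. ∎

## 3. Convergence of the Gauss-Newton iterations.

Let the $T_\nu$ be any symmetric matrices with $e^{-\epsilon}I\le T_\nu\le e^\epsilon I$. They may depend on everything computed so far. The choices $N(z_\nu)$, $N(x_0)$ and $I$ are all admitted.

**Theorem 3.1.** *Let $f$ satisfy (1.2) with $\epsilon\le1$ and $a=\epsilon\ln n\le2\pi$, and let $0<\lambda\le1$. From every $x_0$, the iteration (1.4) satisfies*

$$\mathbb E\|x_\nu-x^*\|^2\le k^{2\nu}\|x_0-x^*\|^2,\qquad k^2=1-2\lambda\cos(a/2)+\lambda^2+C\epsilon^{1/4}.$$

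**Proof:** Condition on the past. Write $x=x_\nu\ne x^*$, $z=z_\nu$, and

$$R=\|x^*-x\|,\qquad v=(x^*-x)/R,\qquad p=-f(x)/R.$$

Since $\|p\|=1+O(\epsilon)$ and $T_\nu^{-1}=I+O(\epsilon)$,

$$\frac{\|x_{\nu+1}-x^*\|^2}{R^2}=\|v-\lambda T_\nu^{-1}f'(z)^Tp\|^2=1-2\lambda\langle f'(z)v,p\rangle+\lambda^2+O(\epsilon).\tag{3.1}$$

Put $D_s=(f(z+sv)-f(z))/s$ and $r=\epsilon R/\sqrt n$. We pass from $p$ to $f'(z)v$ in three steps.

First, $p=(f(x+Rv)-f(x))/R$. Lemma 2.1, with the origin moved to $x$, gives $\|D_R-p\|\le C\epsilon(1+\|z-x\|/R)$. Since $\mathbb E\|z-x\|\le2R$, we have $\mathbb E\|D_R-p\|\le C\epsilon$.

Second, $\epsilon\ln(R/r)=a/2+\epsilon\ln(1/\epsilon)$. By Lemma 2.2, for every $z$,

$$\langle D_r,D_R\rangle\ge\cos(a/2)-C\epsilon^{1/4}.$$

Third, $D_r=\int_0^1f'(z+srv)v\,ds$. The coordinates of $z$ have standard deviation $\sigma=\|f(x)\|/\sqrt n$. For $0\le s\le1$, the densities of $z$ and $z+srv$ differ in $L_1$ by at most $r/\sigma\le2\epsilon$. Hence $\mathbb ED_r=\mathbb Ef'(z)v+O(\epsilon)$.

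These three facts give $\mathbb E\langle f'(z)v,p\rangle\ge\cos(a/2)-C\epsilon^{1/4}$. Substitute in (3.1) and use induction. ∎

For fixed $a<\pi$ and $n\to\infty$, the choice $\lambda=\cos(a/2)$ gives $k=\sin(a/2)+o(1)$. By Markov's inequality, a number of steps depending only on $a$ then halves the residual with probability $0.9$. The full step $\lambda=1$ gives $k=2\sin(a/4)+o(1)$ and suffices when $a<2\pi/3$.

If Pereyra's constant $K_2$ is available, it takes the place of $\sqrt n$ and no sampling is needed.

**Theorem 3.2.** *Let $f\in C^2$ satisfy (1.2) with $\epsilon\le1$, and let $\|N'(x)\|\le K_2$ on $E^n$. Put*

$$h=\max(1,K_2\|f(x_0)\|),\qquad\theta=\epsilon\ln h,\qquad k=2\sin(\theta/2)+C\epsilon^{1/4}.$$

*If $\theta<\pi/3$ and $k<1$, the iteration (1.1) satisfies $\|x_\nu-x^*\|\le k^\nu\|x_0-x^*\|$.*

**Proof:** Write $N'_u$ for the derivative of $N$ along $u$. The identity

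$$2\langle f''(u,v),f'w\rangle=\langle N'_uv,w\rangle+\langle N'_vu,w\rangle-\langle N'_wu,v\rangle$$

gives $\|f''\|\le CK_2$. Use the notation of the last proof, with $z=x$ and $r=\epsilon R/h$. Then $D_R=p$. By induction $R\le\|x_0-x^*\|\le2\|f(x_0)\|$, so $K_2r\le2\epsilon$ and $D_r=f'(x)v+O(\epsilon)$. Lemma 2.2 now gives

$$\|f'(x)v-p\|\le2\sin(\theta/2)+C\epsilon^{1/4}.$$

Since $T_\nu^{-1}f'(x)^T=f'(x)^{-1}+O(\epsilon)$, it follows that $\|x_{\nu+1}-x^*\|\le kR$. ∎

The theorems of Kantorovich and of [13] do not assume (1.2), but even under (1.2) they require $h$ to be bounded by a constant. Here $h$ may be as large as $\exp((\pi/3-o(1))/\epsilon)$.

## 4. Two auxiliary transformations.

The first transformation discloses one coordinate per evaluation, provided that the undisclosed coordinates are extremely small. It is a product of rotations in adjacent planes, like the unitary Hessenberg matrices of [5], but with angles that depend on the point.

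**Lemma 4.1.** *Let $L\ge1$ and $J\ge4$ be integers with $4(L+1)\le4^J$. Put $\delta=4^{-J}$ and $S=\frac12\ln(20L)$. There are maps $H_\mu$ of $E^{L+1}$, $0\le\mu\le1$, jointly smooth in $\mu$ and $t=(t_0,\dots,t_L)$, such that $H_0$ is the identity and:*

*(a) $H_\mu'(t)$ is within $12S/\sqrt J$ of an orthogonal matrix, and $\|\partial_\mu H_\mu(t)\|\le2S\|t\|$.*

*(b) If $|t_j|<\delta$ for all $j\ge q$, then $H_\mu$ leaves $t_{q+1},\dots,t_L$ unchanged, and the components $0,\dots,q$ of $H_\mu(t)$ are those of $H_\mu(t_0,\dots,t_q,0,\dots,0)$. If this holds with $q=0$, then $H_\mu(t)=t$.*

*(c) $H_1(t^*)=e_0=(1,0,\dots,0)$ for some $t^*$ with $t_L^*\ge0.9$.*

**Proof:** Choose a smooth $\zeta$ that vanishes on $[-\delta,\delta]$ and satisfies $|\zeta'|\le1$ and $|\zeta(s)-s|\le2\delta$. Put

$$D_j(t)=\Big(\sum_{l\ge j}\zeta(t_l)^2\Big)^{1/2}.$$

This function is 1-Lipschitz, and it differs from $\|(t_j,\dots,t_L)\|$ by at most $2\delta\sqrt{L+1}\le2^{-J}$. Choose a smooth $\sigma$ that equals $0$ on $[0,2^{-J}]$ and $S$ on $[\frac12,\infty)$, with $0\le D\sigma'(D)\le2S/J$. This is possible because $(J-1)\ln2>J/2$.

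For $0\le j<L$ put $s_j=\mu\sigma(D_j(t))$, $p_j=\tanh s_j$ and $b_j=\operatorname{sech}s_j$. Let $G_j$ act on the coordinates $j,j+1$ by the rotation

$$\begin{pmatrix}b_j&p_j\\-p_j&b_j\end{pmatrix}.$$

Define $Q=G_0G_1\cdots G_{L-1}$ and $H_\mu(t)=Qt$. Thus $y=H_\mu(t)$ is computed from

$$c_L=t_L,\qquad c_j=b_jt_j+p_jc_{j+1},\qquad y_{j+1}=-p_jt_j+b_jc_{j+1},\qquad y_0=c_0.\tag{4.1}$$

Under the hypothesis of (b), $G_j=I$ for $j\ge q$, and no $D_j$ involves $t_q,\dots,t_L$. This proves (b).

For (c), put $p=\tanh S$ and $b=\operatorname{sech}S$, so that $p^L\ge1-2Le^{-2S}=0.9$. Take $t_j^*=bp^j$ for $j<L$ and $t_L^*=p^L$. The tail of $t^*$ from index $j$ has norm $p^j\ge0.9$, so every $s_j$ equals $S$ when $\mu=1$. Then (4.1) gives $c_j=p^j$ and $y_{j+1}=0$.

For (a), let a dot denote any variation of the $s_j$. The variation of $G_j$, applied to $(t_j,c_{j+1})$, is

$$\dot s_jb_j(y_{j+1}e_j-c_je_{j+1})=\dot s_j(y_{j+1}G_je_j-t_je_{j+1}).$$

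The product $G_0\cdots G_{j-1}$ fixes $e_{j+1}$ and sends $G_je_j$ to $Qe_j$. Therefore $\dot Qt=\sum\dot s_j(y_{j+1}Qe_j-t_je_{j+1})$, and

$$\|\dot Qt\|\le\Big(\sum\dot s_j^2y_{j+1}^2\Big)^{1/2}+\Big(\sum\dot s_j^2t_j^2\Big)^{1/2}.\tag{4.2}$$

Varying $\mu$ gives $|\dot s_j|\le S$, and hence the second bound of (a).

Now vary $t$ with unit speed. Only indices with $2^{-J}<D_j<\frac12$ contribute to (4.2). Group them according to $2^{-l-1}<D_j\le2^{-l}$, where $1\le l<J$. In such a group $|\dot s_j|\le2^{l+2}S/J$. If $j_0$ is its first index, the sums of $t_j^2$ and of $y_{j+1}^2$ over the group are both at most

$$\|(t_{j_0},\dots,t_L)\|^2\le(\tfrac32\,2^{-l})^2.$$

So each group contributes at most $(6S/J)^2$ to each sum in (4.2), and $\|H_\mu'(t)-Q\|\le12S/\sqrt J$. ∎

A random linear change of coordinates in dimension $d$ makes a coordinate smaller only by a factor of about $\sqrt d$. This is far too little for Lemma 4.1. The second transformation gains an exponentially large factor. It exchanges the coordinate successively with $K$ oscillating functions of decreasing size, in such a way that the strains of the exchanges do not add up.

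**Lemma 4.2.** *For every $c>2\pi$ there are $\eta>0$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le K\le d^{\eta/2}$ and $r>0$. There is a random $C^\infty$ map $\Psi$ of $E^{1+Kd}$, always of strain at most $c/\ln d$, such that for each fixed point $x$ with first coordinate $|x_1|\le r$,*

$$\Pr\{\,|\Psi_1(x)|\ge2^{-K}r\,\}\le4K\exp(-d^\eta/2).$$

**Proof:** Fix $\eta<1/16$ with $2\pi<c(1-\eta)(1-12\eta)$. Constants may depend on $\eta$, and $d$ is taken large. By smoothing a triangular wave, choose a smooth $\psi$ of period $1$ and mean $0$ with

$$|\psi'|\le1,\qquad\kappa=\Big(\int_0^1\psi'^2\Big)^{1/2}\ge1-\eta.$$

*Construction.* Write points as $(t,y_1,\dots,y_K)$, with $y_j\in E^d$. Put

$$r_j=r\,d^{-(j-1)(1/4-\eta)},\qquad\ell_j=d^{-1/4}r_j,\qquad R_j=d^{1/4-2\eta}r_j.$$

Thus $R_j=d^{-\eta}r_{j-1}$. With independent phases $\varphi_{jl}$, uniform on $[0,1]$, define

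$$\xi_j=\frac{\ell_j}{\sqrt d}\sum_{l=1}^d\psi\Big(\frac{y_{jl}}{\ell_j}+\varphi_{jl}\Big),\qquad\varrho_j=(t^2+\xi_j^2)^{1/2}.$$

For all phases and at all points,

$$\|\nabla\xi_j\|\le1,\qquad\|\xi_j''\|\le Cd^{-1/4}/r_j.\tag{4.3}$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Choose a smooth nonincreasing $\Theta$, equal to $\pi/(2\kappa)$ on $[0,20]$ and to $0$ beyond $d^{1/4-2\eta}$, with

$$s|\Theta'(s)|\le B=\frac{2\pi}{\kappa(1-12\eta)\ln d}.$$

Put $\chi_j=\prod_{l<j}\chi(\xi_l/r_l)$ and

$$u_j=\chi_j\,\Theta(\varrho_j/r_j)\,(\xi_j\nabla t-t\nabla\xi_j).$$

These vector fields are smooth and bounded. Stage $j$ consists in following $u_j$ for unit time, and $\Psi$ is the result of the stages $1,\dots,K$ in this order.

Stage $j$ changes only $t$ and $y_j$. With $w=\chi_j\Theta\in[0,2]$, we have

$$\dot t=w\xi_j,\qquad\dot\xi_j=-wt\|\nabla\xi_j\|^2.\tag{4.4}$$

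Hence $|(\varrho_j^2)^{\textstyle\cdot}|\le2\varrho_j^2$, and *$\varrho_j$ changes during stage $j$ by a factor of at most $e<3$.*

*The strain.* We estimate $\langle u_j'V,V\rangle$ for a unit vector $V$. Put $V_1=\langle\nabla t,V\rangle$ and $V_2=\langle\nabla\xi_j,V\rangle$, so that $V_1^2+V_2^2\le1$. There are three contributions, and all vanish unless $\varrho_j\le R_j$.

The derivative of $\xi_j\nabla t-t\nabla\xi_j$ is a skew matrix minus $t\xi_j''$. By (4.3) it contributes $O(d^{-2\eta})$. The derivative of $\chi_j$ contributes $O(R_j\sum_{l<j}r_l^{-1})=O(d^{-\eta})$. The derivative of $\Theta$ contributes

$$\chi_j\frac{\Theta'(\varrho_j/r_j)}{r_j\varrho_j}\,(tV_1+\xi_jV_2)(\xi_jV_1-tV_2).\tag{4.5}$$

The squares of the last two factors add up to at most $\varrho_j^2$, so (4.5) is at most $B/2$ in modulus.

Fix a trajectory, and call stage $j$ *costly* if (4.5) fails to vanish at some time during it. We claim that at most one stage is costly.

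Suppose that stage $j$ is costly. Then $\chi_j\ne0$, so $|\xi_l|\le4r_l$ at the end of each stage $l<j$. Also $|t|\le3R_j\le r_{j-1}$ at the end of stage $j-1$. At that moment $\varrho_{j-1}\le5r_{j-1}$, and so $\varrho_{j-1}\le15r_{j-1}$ throughout stage $j-1$. That stage is therefore not costly, and it begins with $|t|\le15r_{j-1}\le r_{j-2}$. The same argument applies to stage $j-2$, and so on down to stage $1$. This proves the claim.

Along a flow, the logarithm of the squared length of a tangent vector changes at the rate $2\langle u_j'V,V\rangle$, where $V$ is its direction. So $\Psi$ has strain at most $B+CKd^{-\eta}\le c/\ln d$.

*The first coordinate.* Fix a starting point with $|t|\le r$. By Hoeffding's inequality, outside an event of probability $4K\exp(-d^\eta/2)$, this point satisfies

$$|\xi_j|\le d^{\eta/2}\ell_j,\qquad\big|\,\|\nabla\xi_j\|^2-\kappa^2\big|\le d^{-1/4}\qquad(1\le j\le K).$$

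These inequalities still hold for index $j$ when stage $j$ begins, since $y_j$ has not yet moved.

Assume that stage $j$ begins with $|t|\le r_j$ and $\chi_j=1$, as is true for $j=1$. Then $\varrho_j\le3r_j$ throughout the stage. It follows that $w=\pi/(2\kappa)$ throughout, and that $\chi_{j+1}=1$ at the end. The vector $y_j$ moves by at most $6r_j$, so (4.3) gives $\|\nabla\xi_j\|^2=\kappa^2+O(d^{-1/4})$ throughout.

Thus (4.4) describes a quarter period of a harmonic oscillator, with a forcing term $O(d^{-1/4}r_j)$. The final value of $t$ is the initial value of $\xi_j/\kappa$, with an error $O(d^{-1/4}r_j)$. Its modulus is at most $Cd^{\eta/2-1/4}r_j\le r_{j+1}$. By induction the last stage ends with $|t|\le r_{K+1}<2^{-K}r$. ∎

## 5. A lower bound for all methods.

An *evaluation* at $x$ returns $f(x)$ and all derivatives of $f$ at $x$. A *method* chooses its evaluation points anywhere in $E^n$, and finally an output point, as measurable functions of the earlier answers and of its own random numbers.

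**Theorem 5.1.** *Let $a>4\pi$ and $0<\beta<1-4\pi/a$. For large $n$, and for every method that uses at most $n^\beta$ evaluations, there is a $C^\infty$ map $f:E^n\to E^n$ of strain at most $a/\ln n$, with $\|f(0)\|=1$, for which the output $x$ satisfies*

$$\Pr\{\,\|f(x)\|\le\tfrac12\,\}=o(1).$$

*The $o(1)$ depends only on $n$, $a$ and $\beta$.*

**Proof:** Choose $c>2\pi$ and $\gamma$ with $2c/a<\gamma<1-\beta$. Put

$$d=\lceil n^\gamma\rceil,\qquad L=\lfloor n^\beta\rfloor+1,\qquad J=\lceil\ln^6n\rceil,\qquad K=3J.$$

For large $n$ both lemmas of Section 4 apply, and $1+L(1+Kd)\le n$.

Divide the coordinates of $E^n$ into one coordinate $x^{(0)}$ with unit vector $e_0$, then $L$ blocks of size $1+Kd$, and a remainder. Let $\Phi$ act on the blocks by independent copies $\Psi^1,\dots,\Psi^L$ of the map of Lemma 4.2, with $r=2^J$, and let it fix the other coordinates. Put $t_0(x)=x^{(0)}$, and let $t_j(x)$ be the first coordinate of block $j$ of $\Phi(x)$. Since $2^{-K}r=\delta$, for each fixed $x$ with $\|x\|\le2^J$ we have

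$$\Pr\{|t_j(x)|\ge\delta\}\le4K\exp(-d^\eta/2)=o(L^{-2})\qquad(1\le j\le L).\tag{5.1}$$

Let $H_\mu$ act on the $L+1$ distinguished coordinates of $E^n$ and fix the others. Choose a smooth $\mu(s)\in[0,1]$, equal to $1$ for $s\le2$ and to $0$ for $s\ge2^J$, with $s|\mu'(s)|\le2/J$. Define

$$F(x)=\Phi^{-1}\big(H_{\mu(\|x\|)}(\Phi(x))\big),\qquad f=F-e_0.$$

Let $\mathcal A$ be the event that $|t_j(0)|<\delta$ for all $j$. By (5.1) it has probability $1-o(1)$.

*On $\mathcal A$ the map is admissible.* By Lemma 4.1(b), $F(0)=0$, so $\|f(0)\|=1$. For $\|x\|\ge2$ we have $\|t(x)\|\le1+2\|x\|\le3\|x\|$. By Lemma 4.1(a), differentiating $\mu(\|x\|)$ therefore produces a term of norm at most $12S/J$. Since $S/\sqrt J=O(\ln^{-2}n)$,

$$F'=(\Phi^{-1})'\big(Q+O(\ln^{-2}n)\big)\Phi',$$

with $Q$ orthogonal. The strain is at most $2c/\ln d+O(\ln^{-2}n)\le a/\ln n$.

*On $\mathcal A$ a small residual requires a large $t_L$.* Suppose that $\|f(x)\|\le\frac12$. Then $\|F(x)\|\le\frac32$, so $\|x\|\le2$ and $\mu=1$. The blocks of $e_0$ and of $0$ coincide, so $t(e_0)=(1,0,\dots,0)+o(1)$. Since $t(F(x))=H_1(t(x))$, we obtain

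$$\|H_1(t(x))-H_1(t^*)\|\le\|\Phi(F(x))-\Phi(e_0)\|+o(1)\le\tfrac12+o(1).$$

The map $H_1$ has strain $o(1)$. By (1.3) and Lemma 4.1(c), $t_L(x)\ge0.4-o(1)$. Hence, on $\mathcal A$,

$$\|f(x)\|\le\tfrac12\quad\text{implies}\quad\|x\|\le2\ \text{ and }\ |t_L(x)|\ge\delta.\tag{5.2}$$

*Each evaluation discloses at most one block.* Define $F_q$ as follows. It fixes the blocks after the $q$-th. On the other coordinates it acts as $F$ does, except that $t_{q+1},\dots,t_L$ are replaced by $0$ in the argument of $H_\mu$. This map depends only on $\Psi^1,\dots,\Psi^q$. By Lemma 4.1(b), $F=F_q$ in a neighborhood of any $x$ for which

$$\|x\|>2^J\qquad\text{or}\qquad|t_j(x)|<\delta\ \text{ for all }j\ge q.\tag{5.3}$$

Fix the random numbers of the method. Adding evaluations if necessary, assume that it evaluates at $x_1,\dots,x_{L-1}$ and outputs $x_L$. Consider a simulated run in which the $q$-th evaluation is answered from $F_q-e_0$. (On answers that fit no admissible map, the method may be defined arbitrarily.)

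In this run $x_q$ depends only on $\Psi^1,\dots,\Psi^{q-1}$, so it is independent of $\Psi^j$ for $j\ge q$. By (5.1), with probability $1-o(1)$ every $x_q$ satisfies (5.3) with its own index $q$. In that case the simulated run is, by induction, the true run on $f$. If $\mathcal A$ also holds, then (5.2), and (5.3) with $q=L$, give $\|f(x_L)\|>\frac12$.

Thus the probability of success, conditional on $\mathcal A$, is $o(1)$. Averaging over the random numbers of the method, we find a fixed admissible $f$ with the same property. ∎

In particular, $n^{1-o(1)}$ evaluations are needed whenever $\epsilon\ln n\to\infty$.

## 6. Test cases.

The examples are made of twists $x\mapsto e^{\chi(\|x\|)A}x$, with $A$ skew. The Jacobian of a twist is a rotation times a shear, and its strain is at most $\|A\|\sup s|\chi'(s)|$.

**1) The one-step estimate of Theorem 3.1 is attained.** Fix $0<\alpha<\pi$ and write $x=(t,y)$, with $y\in E^{n-1}$. Let $F$ keep $y/\|y\|$ and twist the half plane of $(t,\|y\|)$ about the point $(0,1)$. The angle is $\alpha$ up to distance $n^{-1/2}\ln n$ from that point, and $0$ beyond distance $\ln^{-2}n$. The remaining directions are stretched by $1+O(\ln^{-2}n)$. The twist can therefore be chosen so that $F$ has strain at most $(2\alpha+o(1))/\ln n$.

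Take $f=F-e_1$ and $x_0=0$, so that $x^*=e_1$. With probability $1-o(1)$, the point $z_0$ lies in the inner region, where $\langle f'(z_0)e_1,e_1\rangle=\cos\alpha$. Then (3.1) gives

$$\|x_1-x^*\|^2=1-2\lambda\cos\alpha+\lambda^2+o(1).$$

This is the bound of Theorem 3.1 with $a=2\alpha+o(1)$. For $\alpha>\pi/2$, the step increases the error for every fixed $\lambda>0$.

**2) The constant $\pi/3$ in Theorem 3.2 is best possible.** In the complex plane let $f(x)=x$, except in the discs of radius $\frac13$ about the sixth roots of unity. In each disc let $f$ be a twist about the center, with angle $\pi/3$ near the center and $0$ near the boundary.

By smoothing an angle that is linear in the logarithm of the radius, we obtain strain at most $\epsilon$ and $K_2\le Ce^{\pi/(3\epsilon)}$. Thus $\theta\le\pi/3+O(\epsilon)$ when $x_0=1$. At a center $\zeta$ we have $f(\zeta)=\zeta$, $f'(\zeta)=e^{i\pi/3}$ and $N=I$. Both the Gauss-Newton method and its simplified form send $\zeta$ to

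$$\zeta-e^{-i\pi/3}\zeta=e^{i\pi/3}\zeta,$$

and so they go round the hexagon forever.

**3) Random sampling cannot be dispensed with in Theorem 3.1.** We adapt a device of Jordan, Kornowski, Lin, Shamir and Zampetakis [8]. Given a deterministic method, answer its first $n-1$ points $x_q$ with the value $Ux_q-e_1$, the Jacobian $I$, and zero higher derivatives. Here $U$ is a linear isometry from the span of these points into $e_1^\perp$, extended as the points appear. Every residual has norm at least $1$.

Complete $U$ to a rotation $e^A$. Let $f(x)=Ux-e_1$, except in small disjoint balls about the $x_q$, where

$$f(x)=Ux_q-e_1+e^{\chi(\|x-x_q\|)A}(x-x_q).$$

If $\chi$ rises from $0$ to $1$ over a long enough range of scales, then $f$ fits all the answers, has $\|f(0)\|=1$, and has strain as small as we please. So for every $\epsilon>0$, a deterministic method needs at least $n-1$ evaluations to halve the residual.

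The first example shows that the analysis of (1.4) cannot be carried past $a=\pi$ one step at a time. It does not exclude a better method. We do not know whether the change from bounded to polynomially growing cost occurs at a single value of $a$ in $[\pi,4\pi]$.

## REFERENCES

[1] Bartle R. G., "Newton's method in Banach spaces", Proc. Amer. Math. Soc. 6 (1955), pp. 827-831.

[2] Carmon Y., Duchi J. C., Hinder O. and Sidford A., "Lower bounds for finding stationary points I", Math. Programming 184 (2020), pp. 71-120.

[3] Dereziński M., Epperly E. N. and Meyer R. A., "The matrix-vector complexity of $Ax=b$", arXiv:2602.04842 (2026).

[4] Duchi J. C., Bartlett P. L. and Wainwright M. J., "Randomized smoothing for stochastic optimization", SIAM J. Optim. 22 (2012), pp. 674-701.

[5] Gragg W. B., "Positive definite Toeplitz matrices, the Arnoldi process for isometric operators, and Gaussian quadrature on the unit circle", J. Comput. Appl. Math. 46 (1993), pp. 183-198.

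[6] Gutlyanskii V. and Martio O., "Rotation estimates and spirals", Conform. Geom. Dyn. 5 (2001), pp. 6-20.

[7] John F., "Rotation and strain", Comm. Pure Appl. Math. 14 (1961), pp. 391-413.

[8] Jordan M. I., Kornowski G., Lin T., Shamir O. and Zampetakis M., "Deterministic nonsmooth nonconvex optimization", arXiv:2302.08300 (2023).

[9] Kalton N. J., "A remark on quasi-isometries", Proc. Amer. Math. Soc. 131 (2003), pp. 1225-1231.

[10] Matoušková E., "Almost isometries of balls", J. Funct. Anal. 190 (2002), pp. 507-525.

[11] Michell A. G. M., "The limits of economy of material in frame-structures", Phil. Mag. 8 (1904), pp. 589-597.

[12] Nesterov Yu., "Modified Gauss-Newton scheme with worst case guarantees for global performance", Optim. Methods Softw. 22 (2007), pp. 469-483.

[13] Pereyra V., "Iterative methods for solving nonlinear least squares problems", MRC Technical Summary Report #622, University of Wisconsin, Madison (1966).

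[14] Yudin N. and Gasnikov A., "Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems", arXiv:2612.00355 (2026).
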